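# STOCHASTIC APPROXIMATION VERSUS GAUSSIAN PROCESS REGRESSION: A SHARP $d^5$ SAMPLE THRESHOLD FOR SQUARED EXPONENTIAL OBJECTIVES ON LARGE BALLS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Gaussian process (GP) surrogate lets stochastic approximation (SA) reuse its past samples. We determine the order of the sample size at which this can first lead to a substantially better solution in high dimension. The objective is drawn from the standard squared exponential GP prior in $d$ variables. The feasible set is a ball of large fixed radius, and $d\to\infty$. Kiefer-Wolfowitz SA with suitable constant gains reaches the value $(2-\varepsilon)\sqrt d$ from $O(d)$ noisy samples. We prove that no adaptive algorithm with $o(d^5)$ samples reaches $(2+\varepsilon)\sqrt d$, except with exponentially small probability. This holds even with exact observations and unlimited computation. The exponent is sharp: SA followed by two GP restarts has expected value at least $(2+\kappa)\sqrt d$ from $O(d^5)$ noisy samples, for a small absolute constant $\kappa>0$.

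## 1 INTRODUCTION

Stochastic approximation (SA) goes back to Robbins and Monro (1951). Its finite-difference form, due to Kiefer and Wolfowitz (1952) and abbreviated KW, remains a basic tool of continuous simulation optimization. One iteration costs only $2d$ simulation runs in dimension $d$, but each observation is used once and then discarded. Gaussian process (GP) regression (Rasmussen and Williams 2006) keeps every observation and predicts the whole response surface.

Yan et al. (2021) combine the two in their SAwGP algorithm, which periodically restarts SA at the maximizer of a GP surrogate. They aim to profit from past samples without losing the mild dependence of SA on the dimension, and they report gains for $d\le 3$. Their proposal raises a question that local convergence analysis cannot answer. When $d$ is large, how many samples does a surrogate need before it finds better solutions than SA finds alone?

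Several works bear on this question. Wu et al. (2023) observe that local search does surprisingly well on squared exponential sample paths. Benning and Döring (2026) prove that a fixed number of gradient steps makes asymptotically deterministic progress on such functions. For the related spin glass models, Subag (2021) and El Alaoui et al. (2021) give algorithms that reach an explicit threshold value. Sellke (2024) shows that Langevin dynamics reaches it in pure spherical models. The threshold cannot be passed by algorithms that are Lipschitz in the input (Huang and Sellke 2021, 2023) or, in pure models, by polynomials of constant degree (Sellke 2025). These hardness results do not apply to maximizing a surrogate, since the maximizer can jump when the data change slightly.

We answer the question for objectives drawn from the squared exponential prior, on balls of large fixed radius, to leading order as $d\to\infty$. SA comes arbitrarily close to $2\sqrt d$, the analogue of the spin glass threshold, with a linear budget. No algorithm improves on $2\sqrt d$ until its budget is of order $d^5$, and at that order GP restarts do improve on it. In particular, the budget needed to fit complete local models of degree two, three or four brings no leading-order gain. The main contribution is this exponent, with a barrier that places no stability or computational restriction on the algorithm.

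Section 2 sets up the model and the tools. Section 3 gives the algorithm, states the main theorem and proves its two positive parts. Section 4 proves the barrier, and Section 5 concludes.

## 2 PROBLEM FORMULATION

We consider $\max_{x\in\mathbb X}h(x)$, where $\mathbb X\subset\mathbb R^d$ is compact and convex. Write $\mathbb B_R$ for the closed ball of radius $R$ about the origin.

**Assumption 1** The objective $h$ is a centered GP on $\mathbb R^d$ with covariance $\exp(-|x-y|^2/2)$. A run at $x$ returns $Y(x)$, which is $h(x)$ plus independent $N(0,\sigma^2)$ noise. The constant $\sigma>0$ does not depend on $d$.

Other constant means, output scales and length scales reduce to this case by rescaling. Probabilities include the draw of $h$. By Sudakov's inequality, $\mathbb E\max_{\mathbb B_R}h$ is at least a constant times $\sqrt{d\log R}$. So $2\sqrt d$ is far below the optimum when $R$ is large.

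### 2.1 KW Type SA

We use constant gains $a,c>0$. Starting from $X_1=0$, let

$$X_{n+1}=\Pi_{\mathbb X}\Big(X_n+\frac a{\sqrt d}\hat\nabla h(X_n)\Big),\qquad \hat\nabla_ih(x)=\frac{Y(x+c\mathbf e_i)-Y(x-c\mathbf e_i)}{2c},\tag{1}$$

where $\Pi_{\mathbb X}$ is the projection onto $\mathbb X$ and the $\mathbf e_i$ are the coordinate vectors.

### 2.2 GP Regression

Let $\mathcal H$ be the reproducing kernel Hilbert space of $h$. We identify a linear functional with its representer $\psi\in\mathcal H$, so its prior variance is $|\psi|^2$. A *measurement* is an exactly observed finite linear combination of values and derivatives of $h$, at any points of $\mathbb R^d$. A randomized algorithm can simulate a run with one measurement.

After $n$ adaptively chosen runs or measurements, $h$ is conditionally Gaussian. Its mean $S\in\mathcal H$ is the surrogate, and we write its covariance operator as $I-P$. We use the following standard facts.

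- We have $0\preceq P\preceq I$, $\operatorname{rank}P\le n$ and $\mathbb E|S|^2=\mathbb E\operatorname{tr}P$.
- The operator $P$ depends only on the design and increases with it. For measurements, it is the orthogonal projection onto their span.
- Adding an independent centered GP to $h-S$ restores the prior. By Jensen's inequality, the conditional mean of a convex functional of $h-S$ is at most its mean under the prior.

For a real-analytic $F$, expand

$$e^{|u|^2/2}F(x+u)=\sum_{p\ge0}J_pF(x,u),$$

where $J_pF(x,\cdot)$ is homogeneous of degree $p$. The terms with $p\le4$ carry the same information as the derivatives of order at most four at $x$, which we call the *4-jet* at $x$.

For fixed $x$, the processes $J_ph(x,\cdot)$ are independent, with covariances $(u\cdot u')^p/p!$. Thus the representer $J_p(x,u)$ is the image of $u^{\otimes p}/\sqrt{p!}$ under an isometry, and different degrees have orthogonal images. We write $J_{2:5}$, $J_{\ge6}$ and so on for sums over degrees.

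### 2.3 High-Dimensional Estimates

Define

$$\Lambda_R(F)=d^{-1/2}\max_{0\le p\le5}\sup_{x\in\mathbb B_R}\|\nabla^pF(x)\|_{\rm op},\qquad A(x)=d^{-1/2}\big(\nabla^2h(x)+h(x)I\big).$$

Let $\mu_{\rm sc}$ be the semicircle law on $[-2,2]$. The standard inequalities used below can be found in Ledoux and Talagrand (1991) and Anderson et al. (2010).

**Lemma 1** Fix $R\ge2$.

(i) For an absolute $C$, the variable $\Lambda_R(h)$ has $L^2$ norm at most $C\sqrt{\log R}$, and it exceeds this number with probability at most $e^{-d}$. The same holds conditionally for $h-S$.

(ii) Let $Z,Z'$ be centered GPs on a subset of $\mathbb R^{3d}$ of diameter at most $C_0$, both $C_0$-Lipschitz as maps into $L^2$. Suppose every increment variance of $Z$ is at most that of $Z'$ plus $\gamma$. Then $\mathbb E\sup Z\le\mathbb E\sup Z'+\omega(\gamma)\sqrt d$, where $\omega$ depends only on $C_0$ and $\omega(0+)=0$. Likewise, $\sup\operatorname{Var}Z\le\gamma$ implies $\mathbb E\sup|Z|\le\omega(\gamma)\sqrt d$.

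(iii) For bounded Lipschitz $q$, $\ \sup_{x\in\mathbb B_R}|d^{-1}\operatorname{tr}q(A(x))-\int q\,d\mu_{\rm sc}|\to0$ in probability.

*Proof.* (i) Directional derivatives have bounded variance and are $L^2$-Lipschitz in the point and the direction, with absolute constants. Apply Dudley's bound and Gaussian concentration. For $h-S$, also use Section 2.2.

(ii) Pass to a $\gamma$-net of the index set, which has log-cardinality $O(d\log(1/\gamma))$. By Dudley's bound this costs $O(\gamma\sqrt{d\log(1/\gamma)})$. Add independent $N(0,\gamma)$ variables to $Z'$ on the net, at cost $O(\sqrt{\gamma d\log(1/\gamma)})$. Then apply the Sudakov-Fernique inequality. For the last claim take $Z'=0$.

(iii) By the covariance of $J_2h$, each $A(x)$ is a normalized Gaussian orthogonal ensemble matrix. A fixed deviation of its normalized trace statistic has probability $e^{-\Omega(d^2)}$. Take a union bound over a net of size $e^{O(d)}$, and use (i) between net points. ∎

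**Lemma 2** (Chen and Sen (2017), theorem 1; see also Jagannath and Tobasco (2017)) Let $\xi$ be a polynomial of degree at least two, with nonnegative coefficients and $\xi(0)=0$. Let $H$ be a centered GP on $\mathbb R^d$ with covariance $\xi(u\cdot u')$. Then

$$\lim_{d\to\infty}\frac{\mathbb E\max_{|u|^2=t}H(u)}{\sqrt d}=\frac12\min_\phi\Big\{\xi'(0)\phi(0)+\int_0^t\Big(\xi''\phi+\frac1\phi\Big)\Big\},$$

where $\phi$ ranges over positive, continuous, concave, nonincreasing functions on $[0,t]$.

This is their formula rescaled to radius $\sqrt t$. By rotation invariance, the linear term of $H$ plays the role of their external field.

Call a law $\nu$ on $\mathbb R^d$ *$\theta$-spread* if $\nu\{z:z\cdot\mathbf a\ge r\}\le e^{-\theta dr^2}$ for all unit $\mathbf a$ and all $r>0$. The next lemma says that $o(d^k)$ observations reveal almost nothing about terms of degree $k$ in spread directions. Its packing step adapts the Gaussian proof of the dual Sudakov inequality (Ledoux and Talagrand 1991, section 3.3).

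**Lemma 3** Fix $k\ge0$ and $R,\theta,\varepsilon>0$. There is $\gamma>0$ with the following property. Let $\nu$ be a $\theta$-spread law on $\mathbb B_R$, and let $0\preceq P\preceq I$ act on $(\mathbb R^d)^{\otimes k}$ with $\operatorname{tr}P\le\gamma d^k$. Then there is a closed convex set $G\subset\mathbb B_R$ on which $\langle z^{\otimes k},Pz^{\otimes k}\rangle\le\varepsilon$, with $\nu(G)=1-o(1)$ uniformly in $\nu$ and $P$.

*Proof.* Rescale to $R=1$ and assume $\theta,\varepsilon<1$. We induct on $k$. The case $k=0$ is immediate.

For nonempty $\mathcal I\subset\{1,\dots,k\}$, let $P_{\mathcal I}$ be the partial trace of $P$ over the factors in $\mathcal I$, divided by $d^{|\mathcal I|}$. It is a positive contraction with trace at most $\gamma d^{k-|\mathcal I|}$. Let $\varepsilon'>0$. By induction, for small $\gamma$ all the forms $\langle z^{\otimes(k-|\mathcal I|)},P_{\mathcal I}z^{\otimes(k-|\mathcal I|)}\rangle$ are at most $\varepsilon'$ on a closed convex set $G'$ of measure $1-o(1)$.

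Put $\beta=\theta\varepsilon^4/(2k)$. For $z\in G'$, let $y_1,\dots,y_k$ be independent $N(z,I/(\beta d))$ vectors. Expanding the tensor product gives

$$\mathbb E|P(y_1\otimes\cdots\otimes y_k-z^{\otimes k})|^2\le\sum_{\mathcal I\ne\emptyset}\beta^{-|\mathcal I|}\varepsilon'\le\varepsilon^2/8$$

for small $\varepsilon'$.

Take a maximal $\varepsilon$-separated family of tensors $T_j=Pz_j^{\otimes k}$ with $z_j\in G'$. The events $\{|P(y_1\otimes\cdots\otimes y_k)-T_j|<\varepsilon/2\}$ are disjoint. The $j$th has probability at least $1/2$ when the mean is $z_j$. By Cauchy-Schwarz applied to the likelihood ratio, it has probability at least $e^{-k\beta d}/4$ when the mean is $0$. So the family has at most $4e^{k\beta d}$ members.

View $T_j$ as a $d\times d^{k-1}$ matrix. Its left singular vectors with singular value above $\varepsilon$ span a space $W_j$ of dimension at most $\varepsilon^{-2}$. Let $G$ consist of the $z\in G'$ whose projection on every $W_j$ has norm at most $\varepsilon$. Then

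$$\nu(G'\setminus G)\le8\varepsilon^{-2}e^{k\beta d-\theta\varepsilon^4d}=o(1).$$

For $z\in G$ we have $|\langle T_j,z^{\otimes k}\rangle|\le2\varepsilon$ for all $j$, and some $T_j$ is within $\varepsilon$ of $Pz^{\otimes k}$. This proves the claim with $3\varepsilon$ in place of $\varepsilon$. ∎

Through the isometries of Section 2.2, Lemma 3 bounds $\langle J_k(x,z),PJ_k(x,z)\rangle$ whenever the posterior operator $P$ has rank at most $\gamma d^k$. It therefore also bounds $|PJ_k(x,z)|^2$.

## 3 ALGORITHM

The algorithm keeps the restart mechanism of Yan et al. (2021), but it gives the surrogate finite differences of higher order. The *stencil* at $x$ has a width $c'\le1/5$ and a replication number $M$. For every $0\le p\le5$, every tuple $(i_1,\dots,i_p)$ and every choice of signs, it makes $M$ new runs at $x+c'(\pm\mathbf e_{i_1}\pm\dots\pm\mathbf e_{i_p})$. It uses $O(Md^5)$ runs.

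### 3.1 SA with Two GP Restarts

**Step 0. Initialization:** Fix a small $t>0$, a radius $R_0$, and the SA and stencil parameters. They are specified in Section 3.4, and none depends on $d$. Let $(S_i,P_i)$ describe the posterior after Step $i$.

**Step 1. SA iteration:** Run (1) on $\mathbb B_{R_0}$ for $N$ iterations, and call the result $x$.

**Step 2. First restart:** Run the stencil at $x$. For $|u|^2=t$, with all functionals taken at $(x,u)$, define

$$D(u)=\frac{|J_{\ge1}S_1|}{\sqrt d}+\langle J_{2:5},P_1J_{2:5}\rangle+\langle J_{\ge6},P_2J_{\ge6}\rangle+\frac1d\sum_{i=1}^d|P_2\,\partial_{u_i}J_6|^2 .$$

Let $\bar D$ be its average over this sphere. Let $\mathbb U=\{u:D(u)\le\bar D^{1/2}\}$, or the whole sphere if that set is empty. Set $x'=x+\arg\max_{u\in\mathbb U}S_2(x+u)$.

**Step 3. Second restart:** Run the stencil at $x'$, and output a maximizer $\hat x$ of $S_3$ over $\mathbb B_{R_0+2}$.

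### 3.2 The Sample Threshold

Let $V(n,d,R)$ be the supremum of $\mathbb Eh(\hat x)/\sqrt d$ over all algorithms that use at most $n$ runs and output a point $\hat x\in\mathbb B_R$.

**Theorem 1** Suppose Assumption 1 holds.

(i) If $n/d\to\infty$ and $n/d^5\to0$, then
$$\lim_{R\to\infty}\liminf_{d\to\infty}V(n,d,R)=\lim_{R\to\infty}\limsup_{d\to\infty}V(n,d,R)=2,$$
and KW type SA approaches this value.

(ii) There are absolute constants $\kappa,R_1>0$ and a constant $C_\sigma$ such that $V(C_\sigma d^5,d,R)\ge2+\kappa$ for all $R\ge R_1$ and all large $d$.

Theorem 1 follows from the next three propositions, since Lemma 1(i) turns their probability bounds into bounds on expectations. All three use Assumption 1.

**Proposition 1** For every small $\varepsilon>0$ there are $a,c,N$, depending only on $\varepsilon$ and $\sigma$, with the following property. If $\mathbb X$ contains $\mathbb B_{R_0}$ with $R_0=(3/\varepsilon)^{15}$, then (1) satisfies $\mathbb P\{h(X_{N+1})\ge(2-\varepsilon)\sqrt d\}\to1$ as $d\to\infty$.

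**Proposition 2** With suitable parameters, the algorithm of Section 3.1 uses at most $C_\sigma d^5$ runs and satisfies $\mathbb Eh(\hat x)\ge(2+\kappa)\sqrt d$ for large $d$. The constants $t$, $R_0$ and $\kappa>0$ are absolute.

**Proposition 3** For every $R\ge2$ and $\varepsilon_0\in(0,1)$ there is $c_*>0$ such that the following holds for large $d$. Every randomized algorithm that makes at most $c_*d^5$ adaptive measurements and outputs $\hat x\in\mathbb B_R$ satisfies
$$\mathbb P\{h(\hat x)\ge(2+\varepsilon_0)\sqrt d\}\le e^{-c_*d}.$$

Proposition 3 covers every feasible set of bounded radius in length-scale units. For example, Yan et al. (2021) use the kernel coefficients $50/d$ on the box $[-10,10]^d$, which has radius $100$ in these units.

The intuition for the exponent is as follows. Exhaustive search over a step of small squared length $t$ gains order $t^5$ over local ascent. If only the terms of degree at most $k$ are known, the missing terms cost order $t^{k+1}$, even after later steps exploit their gradient. So $k=3$ fails by an order of magnitude, $k=4$ fails by a constant factor, and $k=5$ succeeds. Learning the terms of degree $k$ takes order $d^k$ samples.

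### 3.3 The Value Reached by SA

We compare SA with Langevin dynamics, as studied for spin glasses by Sellke (2024). We then use the "improve or localize" argument of Jin et al. (2021).

*Proof of Proposition 1.* It suffices to reach $2-3\varepsilon$ with $R_0=\varepsilon^{-15}$. Put
$$f=h/\sqrt d,\qquad r=\varepsilon^5,\qquad T=r^3,\qquad t_0=r^{-1/4}.$$
By Lemma 1, the following hold with probability tending to one:

- $|f(0)|\le\varepsilon$ and $\Lambda:=\Lambda_{R_0}(h)\le C\sqrt{\log(1/\varepsilon)}$;
- every $A(x)$ with $x\in\mathbb B_{R_0}$ has at least $\alpha d$ eigenvalues above $2-\varepsilon/2$, where $\alpha=\varepsilon^{3/2}/C$.

Fix such an $h$. Run the diffusion $dX=\nabla f(X)\,ds+\sqrt{2T/d}\,dW$ from $0$ for $\lceil15r^{-9/4}\rceil$ blocks of duration $t_0$. With probability tending to one, its Brownian term moves by at most $2\sqrt{Tt_0}=2r^{11/8}$ in each block. The path then stays in $\mathbb B_{R_0/2}$. The scalar martingales below have quadratic variation $O(1/d)$, so they are uniformly $o(1)$ in probability. By Itô's formula, $f$ changes over a block by at least

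$$\int|\nabla f(X)|^2ds-\Lambda r^{11/4}-o(1).\tag{2}$$

Consider a block that starts at $x$ with $f(x)\le2-\varepsilon$. We claim that the path moves a distance $r$ from $x$.

Let $H=\nabla^2f(x)=A(x)-f(x)I$. Let $\Pi$ project onto its eigenspaces with eigenvalue at least $\varepsilon/2$, so $\operatorname{rank}\Pi\ge\alpha d$. Set $Z=\Pi(X-x)+H^{-1}\Pi\nabla f(x)$, with the inverse taken on the range of $\Pi$. While $|X-x|\le r$, the drift of $Z$ is within $\Lambda r^2$ of $HZ$. The drift of $|Z|^2$ is therefore at least

$$\varepsilon|Z|^2-2\Lambda r^2|Z|+2T\alpha\ge\tfrac\varepsilon2|Z|^2+T\alpha,$$

because $2\Lambda^2r^4/\varepsilon\le T\alpha$. If the path stays within $r$ of $x$ for the whole block, then

$$e^{\varepsilon t_0/2}|Z_0|^2+\frac{2T\alpha}\varepsilon(e^{\varepsilon t_0/2}-1)-o(1)\le|Z_{t_0}|^2\le2|Z_0|^2+2r^2 .$$

This is impossible for small $\varepsilon$, since $\varepsilon t_0=\varepsilon^{-1/4}$. The claim follows.

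In such a block $\int|\nabla f|\,ds\ge r/2$, so (2) is at least $r^{9/4}/5$ by Cauchy-Schwarz. Any other block loses less than $\varepsilon$. Hence the diffusion ends with $f\ge2-2\varepsilon$.

Now take $a=4Tc^2/\sigma^2$. Then (1) is the Euler scheme of step $a$ for this diffusion, with the finite-difference bias $\beta(x)$ of $f$ added to the drift. By the spectral representation of $h$, for unit $\mathbf a$ and standard normal $\zeta$,

$$\operatorname{Var}\big(\sqrt d\,\beta(x)\cdot\mathbf a\big)=\mathbb E\big(\sin(c\zeta)/c-\zeta\big)^2=O(c^4).$$

The same representation and a fourth-moment bound show that this process is $L^2$-Lipschitz in $(x,\mathbf a)$, uniformly in $c\le1$ and $d$. By Lemma 1(ii) and concentration, $\sup_{\mathbb B_{R_0}}|\beta|$ is arbitrarily small for small $c$, with probability tending to one.

Drive both processes by the same Brownian motion, and let $Na$ match the total time. Gronwall's inequality keeps them within $\varepsilon/(1+\Lambda)$ of each other with probability tending to one, for a small $c$ that does not depend on $d$. On that event the projection is never used. ∎

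### 3.4 The Value Added by the Restarts

**Lemma 4** For every $\gamma>0$ there are $c',M$, independent of $d$, such that after the stencil at $x$ the posterior variance of $J_ph(x,u)$ is at most $\gamma$ for all $p\le5$ and $|u|\le1$.

*Proof.* By Section 2.2, it suffices to fix $x$ and find a linear estimator with prior mean squared error at most $\gamma$. Write $e^{|u|^2/2}h(x+u)=\sum_\alpha g_\alpha u^\alpha/\sqrt{\alpha!}$, with independent standard normal $g_\alpha$.

The stencil estimates all $p$-fold central differences of this function at $0$, with independent errors. Contract these estimates with $u^{\otimes p}/p!$. The noise contributes variance $O(\sigma^2/(Mc'^{2p}))$. The discretization error has variance

$$\frac1{p!^2}\,\mathbb E\Big|\Big(\sum_iu_i\frac{\sinh(c'Z_i)}{c'}\Big)^p-\Big(\sum_iu_iZ_i\Big)^p\Big|^2,$$

where the $Z_i$ are independent standard complex normals. This holds because $\mathbb EZ^\alpha\bar Z^\beta=\alpha!\,1\{\alpha=\beta\}$. The Marcinkiewicz-Zygmund and Hölder inequalities bound this variance by $O(c'^4)$, uniformly in $d$. Choose $c'$ and then $M$. ∎

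*Proof of Proposition 2.* Take the parameters of Proposition 1 with $\varepsilon=t^6$. Then $\mathbb Eh(x)/\sqrt d\ge2-t^6-o(1)$ and $\mathbb E\Lambda_{R_0+2}(h)=O(\sqrt{\log(1/t)})$. By Lemmas 4 and 1(ii), choose the stencil so that, after it is run at any point,

$$\mathbb E\sup_{|u|\le1}|J_p(h-S)|\le t^6\sqrt d\qquad(p\le5)\tag{3}$$

at that point. Below, $o(1)$ refers to $d\to\infty$ with $t$ fixed. Events of vanishing probability contribute $o(\sqrt d)$ to expectations, by Lemma 1(i).

*The set $\mathbb U$.* This set is determined by Step 1. We claim that $\bar D\to0$ in probability, so that $\mathbb U$ has uniform measure $1-o(1)$.

If $u$ is uniform on the sphere and $T$ is a tensor of order $p\ge1$, then $\mathbb E\langle T,u^{\otimes p}\rangle^2\le|T|^2/d$. This handles the first term of $D$, since $\mathbb E|S_1|^2=O(d)$.

The uniform law is $\frac12$-spread, $\operatorname{rank}P_1=O(d)$ and $\operatorname{rank}P_2=O(d^5)$. So Lemma 3 handles the next two terms, after truncating the series $J_{\ge6}$.

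For the last term, compress $P_2$ to tensors of order six and take the normalized partial trace over one factor. The result has trace $O(d^4)$, and Lemma 3 applies with $k=5$.

*The first restart.* Condition on Step 1. With functionals taken at $(x,u)$,

$$e^{t/2}S_2(x+u)=S_2(x)+J_{1:5}(h-S_1)-J_{1:5}(h-S_2)+J_{\ge1}S_1+J_{\ge6}(S_2-S_1).$$

The third term is controlled by (3). The fourth is $o(\sqrt d)$ on $\mathbb U$. So is the expected supremum of the fifth in absolute value, by Lemma 1(ii), because $S_2-S_1$ has covariance $P_2-P_1\preceq P_2$.

For the second term, let $\Delta_1$ and $\Delta$ be the increments of the representers $J_1$ and $J_{2:5}$ between two points of $\mathbb U$. They are orthogonal, so

$$\langle\Delta_1+\Delta,(I-P_1)(\Delta_1+\Delta)\rangle\ge|\Delta|^2-\langle\Delta,P_1\Delta\rangle-2|\Delta_1||P_1\Delta|=|\Delta|^2-o(1).$$

By Lemma 1(ii), the expected maximum of the second term over $\mathbb U$ is at least that of $J_{2:5}\tilde h$ minus $o(\sqrt d)$, where $\tilde h$ is an independent prior draw. The maximizer of $J_{2:5}\tilde h$ over the sphere is uniform, so it lies in $\mathbb U$ with probability $1-o(1)$. Therefore

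$$y:=\mathbb Eh(x')/\sqrt d\ \ge\ e^{-t/2}(2+\mathrm{GS})-O(t^6)-o(1),$$

where $\mathrm{GS}$ is the limit in Lemma 2 for $\xi'(0)=0$ and $\xi''(r)=1+r+r^2/2+r^3/6$.

For admissible $\phi$, put $\psi=(\xi'')^{-1/2}-\phi$. Then

$$\frac12\int_0^t\Big(\xi''\phi+\frac1\phi\Big)=\int_0^t\sqrt{\xi''}+\frac12\int_0^t\frac{\xi''\psi^2}\phi .$$

The first integral on the right is $2(e^{t/2}-1)-t^5/240+O(t^6)$.

The second derivative of $(\xi'')^{-1/2}$ is $1/4$ at zero, and $\phi$ is concave. For small $t$ and $0\le r\le t/3$, it follows that
$$\psi(r)-2\psi(r+t/3)+\psi(r+2t/3)\ge t^2/45.$$
Thus $|\psi|\ge t^2/180$ on a set of measure at least $t/3$. Since $\xi''\ge1$ and $\phi\le1+|\psi|$, the last term is at least $10^{-6}t^5$. Hence

$$y\ge2+\big(10^{-6}-\tfrac1{240}\big)t^5-O(t^6)-o(1).\tag{4}$$

*The gradient at $x'$.* Condition on Step 2, and let $\Sigma$ be the covariance of $\nabla h(x')$. Put $u=x'-x$ and $v_0=e^{-t}t^5/120$.

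For a unit vector $\mathbf a\perp u$, the representer $\psi$ of $\partial_{\mathbf a}h(x')$ has norm one. Its component of degree six at $x$ is $\chi=e^{-t/2}\partial_{\mathbf a}J_6(x,u)$, with the derivative taken in $u$, and $|\chi|^2=v_0$. So

$$\mathbf a^\top\Sigma\mathbf a\ge2\langle\chi,(I-P_2)\psi\rangle-\langle\chi,(I-P_2)\chi\rangle\ge v_0-2|P_2\chi|.$$

By the last term of $D$, the quadratic form $\mathbf a\mapsto|P_2\chi|^2$ has trace $o(d)$. Hence $\Sigma$ has a spectral projection $\Pi$ of rank $d-o(d)$ on whose range $\Sigma\succeq v_0-o(1)$.

Let $\zeta=\Sigma^{-1/2}\Pi\nabla(h-S_2)(x')\sim N(0,\Pi)$. Split $h=h'+h''$, where $h''=\mathbb E[h-S_2\mid\zeta]$. Then $h'$ is independent of $\zeta$, $h''$ is linear in $\zeta$, and $\nabla h''(x')=\Sigma^{1/2}\zeta$. Also $\mathbb E|h''|_{\mathcal H}^2\le d$.

Let $A'$ be the matrix $A(x')$ computed from $h'$. The last bound gives $\mathbb E\|A(x')-A'\|_{\rm HS}^2\le2$. By Lemma 1(iii) and the Hoffman-Wielandt inequality, the spectral distribution of $A'$ tends to $\mu_{\rm sc}$.

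*The second restart.* Let $q(\lambda)=1/(z-\min(\lambda,2))$. Fix $z>2$ so close to $2$ that
$$\int q\,d\mu_{\rm sc}=\tfrac12\big(z-\sqrt{z^2-4}\big)\ge1-10^{-4}.$$
Consider the test displacement $w=\sqrt{v_0/d}\;q(A')\zeta$. Outside an event of exponentially small probability, $|w|=O(t^{5/2})$.

Let $Q$ be the second-order Taylor polynomial of $h$ at $x'$. The terms of $Q(w)$ that are odd in $\zeta$ have mean zero. The remaining terms give

$$\frac{\mathbb EQ(w)}{\sqrt d}\ge y+v_0\int\Big(q+\frac{\lambda-y}2q^2\Big)d\mu_{\rm sc}-o(1).$$

For small $t$ the right side increases with $y$, and $(2-\lambda)q\le1$. By (4), it is at least

$$2+\Big(10^{-6}-\frac{10^{-4}}{240}\Big)t^5-O(t^6)-o(1).$$

By (3), replacing $Q$ by the Taylor polynomial of $S_3$ costs $O(t^6)$ on this scale. The Taylor remainder of $S_3$ costs $O(t^{15/2}\sqrt{\log(1/t)})$, by Jensen's inequality and Lemma 1(i). Finally, $\mathbb Eh(\hat x)=\mathbb E\max S_3$, and $\max S_3\ge S_3(x'+w)$ when $|w|\le1$. A small absolute $t$ completes the proof. ∎

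## 4 THE BARRIER

We now prove Proposition 3. Suppose that an algorithm succeeds. We reveal its data gradually and follow a center of its possible outputs. Along a suitable sequence of outcomes, the surrogate at the center stays below $(2+\varepsilon_0/2)\sqrt d$. The center must then keep moving in nearly orthogonal directions, which is impossible inside $\mathbb B_R$.

In this section $\Lambda=\Lambda_{3R}$, constants $C$ depend only on $R$, and $d$ is large. The parameters range over $x\in\mathbb B_R$ and $u,w\in\mathbb B_{2R}$.

### 4.1 The Gain from One Step

Let $J_{p,q}F(x,u,w)$ be the part of $J_{p+q}F(x,u+w)$ of degree $p$ in $u$ and degree $q$ in $w$. Define

$$J^{\rm tail}=e^{-|u|^2/2}J_{\ge5},\qquad J^{\rm old}=e^{-|u|^2/2}\sum_{q=2}^4\sum_{p\le4-q}J_{p,q},\qquad J^{\rm new}=e^{-|u|^2/2}\sum_{q=1}^4\sum_{p\ge5-q}J_{p,q}.$$

Comparing the expansions at $x$ and at $x+u$ gives, for $w\perp u$,

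$$J_{1:4}F(x+u,w)=\ell\cdot w+J^{\rm old}F(x,u,w)+J^{\rm new}F(x,u,w).\tag{5}$$

The vector $\ell$ and the polynomial $J^{\rm old}F$ are determined by $u$ and the 4-jet of $F$ at $x$.

These expressions are Taylor polynomials or remainders of $e^{|u|^2/2}F(x+u)$ and its first four derivatives. They are therefore $C\sqrt d\,\Lambda(F)$-Lipschitz in $(x,u,w)$. Since $\sqrt d\,\Lambda(F)\le C|F|_{\mathcal H}$, their representers are $C$-Lipschitz. If $|u|\le3\delta\le1$, Taylor's theorem also gives

$$|J^{\rm tail}F|\le C\sqrt d\,\Lambda(F)\,\delta|u|^2,\qquad|J^{\rm new}F|\le C\sqrt d\,\Lambda(F)\,\delta(|u|^2+|w|^2).\tag{6}$$

Fix $x$ and $u$, and put $s=|u|^2$. On $u^\perp$, the processes $J_{p,q}h$ are independent, with covariances $s^p(w\cdot w')^q/(p!\,q!)$. So $J^{\rm old}h$ and $J^{\rm new}h$ are independent, and their sum has covariance $\xi(w\cdot w')$ with

$$\xi(r)=v(s)\,r+\frac{r^2}2+\frac{r^3}6+\frac{r^4}{24},\qquad v(s)=1-e^{-s}\Big(1+s+\frac{s^2}2+\frac{s^3}6\Big).$$

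Let $\phi_t$ be the affine function with $\phi_t(0)=1$ and $\phi_t(t)=e^{-t/2}$. Define the smooth functions

$$g(t)=\frac12\int_0^t\Big[\Big(1+r+\frac{r^2}2\Big)\phi_t(r)+\frac1{\phi_t(r)}\Big]dr,\qquad U(s,t)=\frac{v(s)}2+g(t).$$

Apply Lemma 2 with $\phi_t$ on a fine grid of radii, and use concentration and Lemma 1(i) between them. This yields

$$\mathbb E\max_{w\perp u}\big[J^{\rm old}h+J^{\rm new}h-\sqrt d\,U(s,|w|^2)\big]\le o(\sqrt d).\tag{7}$$

The next inequality is the reason why models of degree four do not help, whatever the step length.

**Lemma 5** For all $t\ge0$, $\ e^{-t/2}(2+g(t))+v(t)/2\le2$.

*Proof.* The case $t=0$ is trivial. For $y=t/2>0$, direct integration gives

$$2g(t)+e^yv(t)=e^y-e^{-y}+(1-e^{-y})\Big(y+\frac{2y^2}3+\frac{y^3}3\Big)+\frac{2y^2}{1-e^{-y}}.$$

We must bound this by $4(e^y-1)$. After division by $e^y-1$, the claim becomes

$$e^{-y}\Big(1+y+\frac{2y^2}3+\frac{y^3}3\Big)+2\Big(\frac{y/2}{\sinh(y/2)}\Big)^2\le3 .$$

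The first term is at most $1+\frac{y^2}6(1+y)e^{-y}$. The second is at most
$$\frac2{1+y^2/12}=2-\frac{y^2/6}{1+y^2/12}.$$
The claim follows from $(1+y)(1+y^2/12)\le e^y$. ∎

### 4.2 Two Uniform Estimates

We need (7) at points chosen from the data. For this we average over orthogonal directions, an idea of Subag (2018) that is also used by Huang and Sellke (2023). For $0\le r\le2R$ and a unit vector $\mathbf b$, let

$$\Xi_F(F_1,\dots,F_K)=\max\frac1K\sum_{i=1}^K\big[J^{\rm old}F(x,r\mathbf b,w_i)+J^{\rm new}F_i(x,r\mathbf b,w_i)-\sqrt d\,U(r^2,|w_i|^2)\big].$$

The maximum is over $w_1,\dots,w_K\in\mathbb B_{2R}$ that are orthogonal to $\mathbf b$ and to each other. Let $\Gamma_F(x,r,\mathbf b)$ be the mean of $\Xi_F$ when the $F_i$ are independent prior draws.

**Lemma 6** For every $\varepsilon>0$ there is $K$ such that $\sup_{x,r,\mathbf b}\Gamma_h\le\varepsilon\sqrt d$ with probability at least $1-2e^{-d}$.

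*Proof.* For fixed parameters, (7) and the independence of the old and new parts give $\mathbb E\Gamma_h\le o(\sqrt d)$. This mean depends only on $r$.

Orthogonal $w_i$ give uncorrelated terms $J^{\rm old}h$, so their average has variance at most $C/K$. By Gaussian concentration, $\Gamma_h>\varepsilon\sqrt d/2$ has probability at most $e^{-K\varepsilon^2d/C}$.

When $\Lambda(h)\le C$, the function $\Gamma_h$ is $C\sqrt d$-Lipschitz in $(x,r,\mathbf b)$. To vary $\mathbf b$, rotate the $w_i$ with it. A net of $(C/\varepsilon)^{2d+1}$ points therefore suffices, and a large $K$ absorbs the union bound. ∎

Let $\mathcal T$ be the family of all representers $J^{\rm tail}(x,u)$ and $J^{\rm new}(x,u,w)$.

**Lemma 7** For every $\varepsilon_1>0$ there is $\gamma>0$ with the following property. Start from any measurements, with posterior $(S,P)$, and make at most $d^6$ further adaptive measurements. With conditional probability at least $1-e^{-d/2}$, every later posterior $(S',P')$ satisfies

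$$\psi\in\mathcal T,\ \ |P'\psi|\le\gamma\quad\Longrightarrow\quad|\langle S'-S,\psi\rangle|\le\varepsilon_1\sqrt d .$$

*Proof.* For fixed $\psi$, the process $\langle S'-S,\psi\rangle$ is a martingale with conditionally Gaussian increments. Its predictable variation is at most $|P'\psi|^2$. By the exponential martingale inequality, its absolute value reaches $\varepsilon_1\sqrt d/2$ while $|P'\psi|\le C\gamma$ with probability at most $2e^{-\varepsilon_1^2d/(C\gamma^2)}$.

For small $\gamma$, this bound survives a union over a $\gamma$-net of the parameters, which has size $(C/\gamma)^{3d}$. Lemma 1(i), applied to $h-S$ and to each $h-S'$, gives $\Lambda(S'-S)\le C$ at all times, except with probability $(d^6+1)e^{-d}$. Moving off the net then costs at most $C\gamma\sqrt d$. ∎

### 4.3 Following a Successful Algorithm

Choose the constants in this order:

1. $\delta$ small relative to $\varepsilon_0/C$, and $L=2\lceil4(R^2+1)/\delta^2\rceil+2$;
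2. $\varepsilon$ small relative to $\varepsilon_0/(CL)$;
3. $K$ from Lemma 6, and $\gamma$ from Lemma 7 with $\varepsilon_1=\varepsilon/(L+1)$;
4. $\theta$ small relative to $\varepsilon^2/(CL)$;
5. $c_*\le\theta$, small enough for the use of Lemma 3 below.

Suppose Proposition 3 fails. By fixing the internal randomness, we may assume that the algorithm is deterministic, with $n\le c_*d^5$ queries. Then $\hat x$ is a function of $h$.

Let $B_*$ be the event that the algorithm succeeds, that $\Lambda(h)\le C$, that the conclusion of Lemma 6 holds, and that

$$J_{0:4}h(0,u)\le\sqrt d\,(1+g(|u|^2))\quad\text{for all }u\in\mathbb B_R.\tag{8}$$

The argument for (7), with $v=1$, shows that (8) fails with probability at most $e^{-d/C}$. Hence $\mathbb P(B_*)\ge e^{-c_*d}/2$.

A *state* consists of a transcript and an event. The transcript is a finite list of measurements and their values, with posterior $(S,P)$ and conditional law $\mathsf P$. The event $B\subset B_*$ consists of functions that agree with the transcript, and $\mathsf P(B)>0$. The transcript may contain measurements that the algorithm never makes.

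The *center* of a state is a maximizer $x$ of
$$y\mapsto\mathsf E\big[1_B\,e^{-\theta d|\hat x-y|^2}\big].$$
The *tilted law* is proportional to $1_Be^{-\theta d|\hat x-x|^2}\,d\mathsf P$. Under it, maximality gives $\mathbb E\,e^{2\theta d(\hat x-x)\cdot y}\le e^{\theta d|y|^2}$ for all $y$. We obtain three facts.

- Under the tilted law, $\hat x-x$ is $\theta$-spread and has mean zero.
- The center lies in the closed convex hull of $\hat x(B)$, and so in $\mathbb B_R$.
- The tilted law has density at most $e^{4R^2\theta d}$ with respect to $\mathsf P(\cdot\mid B)$.

We construct states $l=0,\dots,L$, with growing transcripts and shrinking events. Let $x_l$ be their centers, and put $x_{-1}=0$ and $u_l=x_l-x_{l-1}$. We maintain three properties.

**(A)** Transcript $l$ contains the 4-jet at $x_{l-1}$. Also $\operatorname{rank}P_l\le(l+1)(n+5d^4)$ and $\mathsf P_l(B_l)\ge e^{-10R^2(l+1)\theta d}$.

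**(B)** If $\psi\in\mathcal T$ and $|P_l\psi|\le\gamma$, then $|\langle S_l,\psi\rangle|\le\frac{l+1}{L+1}\varepsilon\sqrt d$.

**(C)** Either $|u_l|\le3\delta$, or
$$|P_lJ^{\rm tail}(x_{l-1},u_l)|\le\gamma\quad\text{and}\quad|P_lJ^{\rm new}(x_{l-1},u_l,y-x_l)|\le\gamma$$
for all $y$ in the closed convex hull of $\hat x(B_l)$.

By (A) and Lemma 1(i), some $h\in B_l$ has $\Lambda(h-S_l)\le C$. Hence $\Lambda(S_l)\le C$. We will control the potential

$$\Phi_l=S_l(x_l)/\sqrt d+v(|u_l|^2)/2 .$$

For state 0, measure the 4-jet at the origin, and remove from $B_*$ the corresponding exceptional event of Lemma 7. Choose a value of the jet given which the remaining event has at least half its unconditional probability. This gives (A) and (B). Property (C) holds because $P_0$ annihilates all terms of degree at least five at the origin. For the same reason, (8) and Lemma 5 give $\Phi_0\le2$.

The algorithm's adaptivity is handled by allowing only two kinds of step. A step either reveals measurements that are fixed in advance, so that Lemma 3 applies, or it is short, so that (6) applies.

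Some states will be marked *pending*. A pending state $l$ comes with an index $j\ge1$, and its transcript contains the algorithm's first $j-1$ answers. For each value of the $j$th answer, it also has a list of at most $e^{5R^2\theta d}$ half-spaces of the form $\{y:(y-x_{l-1})\cdot\mathbf a\ge\delta\}$ with $|\mathbf a|=1$. On $B_l$, the output lies in a half-space of the corresponding list. State 0 is not pending.

**Lemma 8** Let state $l<L$ satisfy (A)–(C) and $\Phi_l\le2+\varepsilon_0/2$. Let $W\subset\mathbb R^d$ be a subspace of dimension at most $K+2$, and let $\mathcal E$ be an event with $\mathsf P_l(\mathcal E)\le e^{-\varepsilon^2d/C}$. Then there is a state $l+1$ satisfying (A)–(C), with

$$B_{l+1}\subset B_l\setminus\mathcal E,\qquad|\Pi_Wu_{l+1}|\le\varepsilon,\qquad h(x_l)\le S_l(x_l)+\varepsilon\sqrt d\ \text{ on }B_{l+1}.$$

States $l$ and $l+1$ are not both pending. If state $l+1$ is not pending, then $|u_l|^2+|u_{l+1}|^2\ge\delta^2/2$.

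*Proof.* Enlarge the measured functionals by the 4-jet at $x_l$ and, if state $l$ is pending, by the $j$th query. The resulting projection $P^+$ is determined by state $l$. Its rank is at most $2(L+1)c_*d^5$.

There is a closed convex set $G$ that contains $\hat x-x_l$ with tilted probability $1-o(1)$, such that

$$|P^+J^{\rm tail}(x_l,u)|\le\gamma,\quad|P^+J^{\rm new}(x_l,u,w)|\le\gamma\qquad\text{whenever }u,\,u+w\in G.\tag{9}$$

Indeed, degrees above a large constant $k_0$ contribute at most $\gamma/2$. For $5\le k\le k_0$, Lemma 3 makes $|P^+J_k(x_l,\cdot)|$ as small as we wish on such a set, once $c_*$ is small. For $p+q=k$, polynomial interpolation writes $J_{p,q}(x_l,u,w)$ as a fixed linear combination of $J_k(x_l,u+iw/k)$, $0\le i\le k$. These points lie in $G$ by convexity, and (9) follows.

Restrict $B_l$ by the conditions $\hat x-x_l\in G$ and $|\Pi_W(\hat x-x_l)|\le\varepsilon$. They hold with tilted probability $1-o(1)$. Then remove three events:

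- the event $\mathcal E$;
- the event $h(x_l)>S_l(x_l)+\varepsilon\sqrt d$;
- the exceptional event of Lemma 7, for the continuation that measures the 4-jet at $x_l$ and then makes the algorithm's $n$ queries in order.

Each has probability at most $e^{-\varepsilon^2d/C}$. By the choice of $\theta$, the remaining event $B'$ satisfies $\mathsf P_l(B')\ge\frac14e^{-4R^2\theta d}\,\mathsf P_l(B_l)$.

In every case below, $B_{l+1}\subset B'$ and the new transcript adds an initial segment of that continuation. This gives (B) and the displayed conclusions. The bound on $\Pi_Wu_{l+1}$ follows from the convex hull property of the center.

*Case 1: state $l$ is pending.* Reveal the measurements in $P^+$. Choose values given which $B'$ has probability at least $\mathsf P_l(B')/2$. The list is now determined. Restrict $B'$ to its most likely half-space, which loses a factor of at most $e^{5R^2\theta d}$. Then (A) holds, (9) gives (C), and $|u_l+u_{l+1}|\ge\delta$. The new state is not pending.

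*Case 2: state $l$ is not pending.* On $B'$ we have $h(\hat x)-h(x_l)\ge(\varepsilon_0/2-\varepsilon)\sqrt d$. Since $\Lambda(h)\le C$, it follows that $|\hat x-x_l|\ge2\delta$.

Fix a finite set $\mathcal A$ of unit vectors with $|z|\le2\max_{\mathbf a\in\mathcal A}z\cdot\mathbf a$ for all $z$. Let $H_{\mathbf a}=\{y:(y-x_l)\cdot\mathbf a\ge\delta\}$. For $0\le j\le n$, let $\mathsf Q_j$ be the law $\mathsf P_l(\cdot\mid B')$ conditioned further on the 4-jet at $x_l$ and the first $j$ answers.

Form list $j$ by going through $\mathcal A$ in a fixed order. Add $H_{\mathbf a}$ if, with $\mathsf Q_j$-probability at least $e^{-5R^2\theta d}$, the output lies in $H_{\mathbf a}$ and in no half-space already on this list. The list has at most $e^{5R^2\theta d}$ members, and for every $\mathbf a\in\mathcal A$,

$$\mathsf Q_j\{\hat x\in H_{\mathbf a},\ \hat x\text{ is not covered by list }j\}<e^{-5R^2\theta d}.\tag{10}$$

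List $n$ covers $\hat x$ almost surely, because $\hat x$ is then known and lies in some $H_{\mathbf a}$. So for some $j$, the event $B''\subset B'$ that list $j$ is the first to cover $\hat x$ has $\mathsf P_l(B''\mid B')\ge1/(n+1)$.

If $j=0$, proceed as in Case 1 with $B''$ and list 0. The new state is not pending, and $|u_{l+1}|\ge\delta$.

If $j\ge1$, reveal the 4-jet at $x_l$ and the first $j-1$ answers. Choose their values so that

$$\mathsf P_l(B''\mid\text{values})\ge\tfrac13\mathsf P_l(B''),\qquad\mathsf Q_{j-1}(B'')\ge\tfrac1{3(n+1)}.$$

Such values exist, because each inequality fails with probability at most $1/3$ given $B''$. Let $B_{l+1}$ be the part of $B''$ that agrees with them. Then (A) holds, and we mark the state as pending with list $j$.

On $B''$, list $j-1$ does not cover $\hat x$. By (10), each $H_{\mathbf a}$ has probability at most $3(n+1)e^{-R^2\theta d}=o(1)$ under the new tilted law. Since $x_{l+1}$ is the mean of $\hat x$ under that law, $u_{l+1}\cdot\mathbf a\le\delta+o(1)$ for all $\mathbf a\in\mathcal A$. Thus $|u_{l+1}|\le3\delta$, which gives (C). ∎

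### 4.4 Proof of Proposition 3

Let state $l<L$ satisfy the hypotheses of Lemma 8. We build $K$ candidate successors and keep one whose gain is small.

Write $u_l=\sqrt s\,\mathbf b$ with $|\mathbf b|=1$. All $F\in B_l$ have the same 4-jet at $x_{l-1}$. So they define the same vector $\ell$ in (5) and the same functional $\Xi=\Xi_F$ at $(x_{l-1},\sqrt s,\mathbf b)$.

Let $h_1,\dots,h_K$ be independent with law $\mathsf P_l$. Since $\Xi$ is convex and $B_l\subset B_*$, Section 2.2 shows that $\Xi(h_1-S_l,\dots,h_K-S_l)$ has mean at most $\varepsilon\sqrt d$. It is a maximum of Gaussian variables with variances at most $C/K$. Call a tuple *bad* if this quantity exceeds $2\varepsilon\sqrt d$. A bad tuple has probability less than $p^K$, where $p=e^{-\varepsilon^2d/C}$.

We choose $h_1,\dots,h_K$ in turn. Suppose that, given $h_1,\dots,h_{i-1}$, a bad tuple has conditional probability less than $p^{K-i+1}$. Let $\mathcal E_i$ be the set of choices of $h_i$ that raise this probability to at least $p^{K-i}$. By Markov's inequality, $\mathsf P_l(\mathcal E_i)<p$. Apply Lemma 8 with $\mathcal E_i$ and

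$$W_i=\operatorname{span}(x_l,\mathbf b,\ell,z_1,\dots,z_{i-1}).$$

Call the center of the resulting candidate $x_l+z_i$, and take any $h_i$ in its event. The final tuple is not bad.

The vectors $w_i=z_i-\Pi_{W_i}z_i$ are orthogonal to $\mathbf b$, to $\ell$ and to each other, and $|w_i-z_i|\le\varepsilon$. Hence for some $i$, with functionals taken at $(x_{l-1},u_l,w_i)$,

$$J^{\rm old}h_i+J^{\rm new}(h_i-S_l)\le\sqrt d\,\big(U(s,|w_i|^2)+2\varepsilon\big).$$

Take this candidate as state $l+1$, so that $u_{l+1}=z_i$, and put $t=|u_{l+1}|^2$.

The center $x_{l+1}$ lies in the closed convex hull of $\hat x(B_l)$. Properties (B) and (C) of state $l$, together with (6), therefore give
$$|J^{\rm new}S_l(x_{l-1},u_l,u_{l+1})|\le\sqrt d\,\big(\varepsilon+C\delta(s+t)\big).$$
By (5) and the Lipschitz bounds,

$$J_{1:4}h_i(x_l,u_{l+1})\le\sqrt d\,\big(U(s,t)+C\varepsilon+C\delta(s+t)\big).$$

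The functions $S_{l+1}$ and $h_i$ have the same 4-jet at $x_l$, so

$$S_{l+1}(x_{l+1})=e^{-t/2}\big[h_i(x_l)+J_{1:4}h_i(x_l,u_{l+1})\big]+J^{\rm tail}S_{l+1}(x_l,u_{l+1}).$$

The last term is at most $\sqrt d\,(\varepsilon+C\delta t)$, by (6) and properties (B) and (C) of state $l+1$. Also $h_i(x_l)\le S_l(x_l)+\varepsilon\sqrt d$. Hence

$$\Phi_{l+1}\le e^{-t/2}\big(\Phi_l+g(t)\big)+\frac{v(t)}2+C\varepsilon+C\delta(s+t).$$

By Lemma 5,

$$\Phi_{l+1}-2\le e^{-t/2}(\Phi_l-2)+C\varepsilon+C\delta(s+t).\tag{11}$$

Since $x_l\in W_i$, we also have $|x_{l+1}|^2\ge|x_l|^2+|u_{l+1}|^2-2R\varepsilon$. Summing over the steps made so far gives

$$\sum_{k=0}^{l+1}|u_k|^2\le R^2+2RL\varepsilon\le R^2+1.\tag{12}$$

From (11), (12) and $\Phi_0\le2$, we get $\Phi_{l+1}\le2+CL\varepsilon+C\delta\le2+\varepsilon_0/2$. The construction therefore continues through state $L$.

At least $L/2$ of the states $1,\dots,L$ are not pending. By Lemma 8,
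$$\sum_{l=0}^L|u_l|^2\ge L\delta^2/8>R^2+1.$$
This contradicts (12), and Proposition 3 follows. ∎

## 5 CONCLUSIONS

For squared exponential objectives on large balls of fixed radius, SA with a linear budget achieves, to leading order, nearly all that any method can achieve with $o(d^5)$ samples. GP restarts first improve on the value $2\sqrt d$ at order $d^5$. Below that order a surrogate can still save a constant factor in samples or improve lower-order terms, so the result is consistent with the gains seen in low dimension.

The theorem is asymptotic in $d$, averages over the prior, and counts only samples. The constant $\kappa$ from our proof is very small, and we do not claim that the two surrogate maximizations can be computed efficiently. Natural next questions are whether the barrier persists when the radius grows with $d$, and which exponents arise for other covariance functions.

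## REFERENCES

Anderson, G. W., A. Guionnet, and O. Zeitouni. 2010. *An Introduction to Random Matrices*. Cambridge: Cambridge University Press.

Benning, F., and L. Döring. 2026. "Gradient span algorithms make predictable progress in high dimension". *Journal of Machine Learning Research* 27. arXiv:2410.09973.

Chen, W.-K., and A. Sen. 2017. "Parisi formula, disorder chaos and fluctuation for the ground state energy in the spherical mixed p-spin models". *Communications in Mathematical Physics* 350(1):129–173.

El Alaoui, A., A. Montanari, and M. Sellke. 2021. "Optimization of mean-field spin glasses". *The Annals of Probability* 49(6):2922–2960.

Huang, B., and M. Sellke. 2021. "Tight Lipschitz hardness for optimizing mean field spin glasses". *arXiv:2110.07847*.

Huang, B., and M. Sellke. 2023. "Algorithmic threshold for multi-species spherical spin glasses". *arXiv:2303.12172*.

Jagannath, A., and I. Tobasco. 2017. "Low temperature asymptotics of spherical mean field spin glasses". *Communications in Mathematical Physics* 352(3):979–1017.

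Jin, C., P. Netrapalli, R. Ge, S. M. Kakade, and M. I. Jordan. 2021. "On nonconvex optimization for machine learning: Gradients, stochasticity, and saddle points". *Journal of the ACM* 68(2):1–29.

Kiefer, J., and J. Wolfowitz. 1952. "Stochastic estimation of the maximum of a regression function". *The Annals of Mathematical Statistics* 23(3):462–466.

Ledoux, M., and M. Talagrand. 1991. *Probability in Banach Spaces*. Berlin: Springer Verlag.

Rasmussen, C. E., and C. K. I. Williams. 2006. *Gaussian Processes for Machine Learning*. Cambridge, MA: The MIT Press.

Robbins, H., and S. Monro. 1951. "A stochastic approximation method". *The Annals of Mathematical Statistics* 22(3):400–407.

Sellke, M. 2024. "The threshold energy of low temperature Langevin dynamics for pure spherical spin glasses". *Communications on Pure and Applied Mathematics* 77(11):4065–4099.

Sellke, M. 2025. "Tight low degree hardness for optimizing pure spherical spin glasses". *arXiv:2504.04632*.

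Subag, E. 2018. "Free energy landscapes in spherical spin glasses". *arXiv:1804.10576*.

Subag, E. 2021. "Following the ground states of full-RSB spherical spin glasses". *Communications on Pure and Applied Mathematics* 74(5):1021–1044.

Wu, K., K. Kim, R. Garnett, and J. R. Gardner. 2023. "The behavior and convergence of local Bayesian optimization". In *Advances in Neural Information Processing Systems 36*. arXiv:2305.15572.

Yan, Y., H. Shen, and Z. Jiang. 2021. "Stochastic approximation with Gaussian process regression". In *Proceedings of the 2021 Winter Simulation Conference*, edited by S. Kim, B. Feng, K. Smith, S. Masoud, Z. Zheng, C. Szabo, and M. Loper. Piscataway, New Jersey: Institute of Electrical and Electronics Engineers, Inc.
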